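\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\tG}{\widetilde{G}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[The $\nu$-metric and the gap topology]{A short proof that the
$\nu$-metric over $\calA_+$ induces the gap topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\calA_+$ be the algebra of Laplace transforms of those complex
measures on $[0,\infty)$ whose singular part is atomic. Sasane proved
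that the $\nu$-metric and the gap-metric define the same topology on the
scalar stabilizable plants over $\calA_+$. We give a short proof, in
which reproducing kernels and a translation of the imaginary axis take
the place of commutant lifting and Toeplitz index theory. The proof also
applies to matrix plants having normalized left and right coprime
factorizations, a case which Sasane left open.
\end{abstract}

\maketitle

\section{Introduction}

In the factorization approach to control, one fixes an integral domain of
stable transfer functions, and plants and controllers are taken from its
field of fractions. Our domain is the algebra $\calA_+$ of Laplace
transforms of complex measures on $[0,\infty)$ whose singular part is
atomic. A controller $c$ \emph{stabilizes} a plant $p$ if $cp\neq1$ and
all entries of
\[
H(p,c):=\frac{1}{1-cp}\begin{bmatrix}-pc&p\\-c&1\end{bmatrix}
\]
lie in $\calA_+$. Since a model is never exact, $c$ ought to stabilize a
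whole neighbourhood of $p$, and this calls for a topology on plants.

Two metrics are commonly used for this purpose: the gap-metric $d_g$ of
Zames and El-Sakkary \cite{ZamElS}, and the $\nu$-metric $d_\nu$ of
Vinnicombe \cite{Vin}, who showed that they give the same topology on
rational plants. Ball and Sasane \cite{BalSas} extended $d_\nu$ to, among
other classes, the set $\mS(\calA_+)$ of scalar plants having a
normalized coprime factorization over $\calA_+$. These are exactly the
scalar stabilizable plants; see \cite[Section~3]{Sas}. Our aim is a short
proof of the following theorem of Sasane \cite[Theorem~1.1]{Sas}.

\begin{theorem}\label{main}
The metrics $d_\nu$ and $d_g$ define the same topology on $\mS(\calA_+)$.
\end{theorem}

The proof in \cite{Sas} goes through an exact expression for $d_g$ as an
infimum over the units of $\calA_+$. That expression depends on
Georgiou's formula \cite{Geo}, and so on commutant lifting; on results of
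Mikkola \cite{Mik}, to pass from $H^\infty$ to $\calA_+$; and on the index
theory of Toeplitz operators with almost periodic behaviour at infinity.
The robust stability theorem of \cite{BalSas} is used too. Our proof of
Theorem~\ref{main} needs none of these. It quotes only the basic
properties (I0)--(I4) of the algebra and the index from which $d_\nu$ is
defined, and these are also taken as known in \cite{Sas}.

The difficulty is to show that a small gap forces the index in the
definition of $d_\nu$ to vanish. By testing the graph projections on
reproducing kernels, we find that the function whose index is wanted is
bounded away from zero on the entire right half-plane. We may therefore
move the imaginary axis to $\operatorname{Re}s=+\infty$, where the
function becomes constant.

The scalar index theorem is the obstacle named in \cite{Sas} to treating
several inputs and outputs. That case is posed as a problem there, and
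again in \cite[Remark~4.6]{RupSas}. Our argument covers it.

\begin{theorem}\label{matrix}
For all $r,m\geq1$, the metrics $d_\nu$ and $d_g$ define the same topology
on the set $\mS(\calA_+,r,m)$ of $r\times m$ plants having normalized left
and right coprime factorizations over $\calA_+$.
\end{theorem}

Several ingredients come from earlier work. Our bound for $d_g$ in terms
of $d_\nu$ is a shortened form of the argument in \cite{Sas}, whose
rational prototype is in \cite{Vin}. In particular, the multiplier $q$ and
the straight-line homotopy in step $1^\circ$ below are taken from
\cite{Sas}. For rational plants, the gap topology is known to be that of
uniform convergence of the pointwise graphs over the half-plane; see Qiu
and Davison \cite{QiuDav} and de Does and Schumacher \cite{DoeSch}.
Interior values of the function whose index we compute are used in
\cite{SasH} to define a $\nu$-metric over $H^\infty$. The action of adjoint
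multipliers on reproducing kernels and the exponential damping of a
measure are both standard devices. Our contribution is to combine them to
verify the index condition directly.

The sections that follow the notation index are arranged in this way:
\begin{enumerate}
\item Section~\ref{sec_nu} defines $d_\nu$ and lists the facts we quote.
\item Section~\ref{sec_gap} defines $d_g$ and proves a lower and an upper
bound for it.
\item Section~\ref{sec_equiv} proves Theorem~\ref{main}. It closes with two
supplements, neither of which is used in that proof: the global scalar
inequalities of \cite{Sas}, and Theorem~\ref{matrix}.
\end{enumerate}

\section{Notation index}

\begin{center}
\begin{tabular}{|c||l|}\hline
Notation & Meaning\\ \hline\hline
$\mC_+$ & the closed half-plane $\operatorname{Re}s\geq0$\\ \hline
$\inv R$ & the group of units of a ring $R$\\ \hline
$|\cdot|$ & Euclidean norm of a vector, operator norm of a matrix\\ \hline
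$\|F\|_\infty$ & $\sup_{y\in\mR}|F(iy)|$\\ \hline
$F(s)^*$ & the conjugate transpose of the matrix $F(s)$\\ \hline
$F^*$ & the function $iy\mapsto F(iy)^*$\\ \hline
$\calA,\ \calA_+,\ W,\ G,\ \tG,\ d_\nu$ & see Section~\ref{sec_nu}\\ \hline
$\calG,\ M,\ P,\ d_g$ & see Section~\ref{sec_gap}\\ \hline
\end{tabular}
\end{center}

\section{The $\nu$-metric}\label{sec_nu}

\subsection{The algebras and the index}
Let $\calA$ consist of the functions
\[
F(iy)=\int_\mR e^{-iyt}\,d\rho(t)\qquad(y\in\mR),
\]
where the complex measure $\rho$ is the sum of an absolutely continuous
and an atomic measure. Normed by the total variation of $\rho$, it is a
Banach algebra with isometric involution $F\mapsto F^*$. The measures
carried by $[0,\infty)$ give the subalgebra $\calA_+$. Its elements extend,
as Laplace transforms, to bounded continuous functions on $\mC_+$ which
are holomorphic in the interior. Thus $|F(s)|\leq\|F\|_\infty$ on $\mC_+$
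for every matrix $F$ over $\calA_+$.

Let $F_{AP}$ be the transform of the atomic part of $\rho$. If
$F\in\inv\calA$, then $F_{AP}$ is bounded away from zero and $F/F_{AP}$
tends to $1$ at $\pm i\infty$. The \emph{index} of $F$ is
\[
W(F):=\left(\lim_{T\to\infty}\frac1{2T}\Big[\arg F_{AP}(iy)\Big]_{-T}^{T},\
\frac1{2\pi}\Big[\arg\frac{F(iy)}{F_{AP}(iy)}\Big]_{-\infty}^{\infty}\right)
\in\mR\times\mZ .
\]
We write $0$ for $(0,0)$. Nonzero constants have index $0$. We use the
following standard facts, for which see \cite[Section~2 and
Subsection~5.3]{BalSas}. The first is the Wiener--Pitt theorem
\cite{WiePit}, and the last is the Nyquist criterion for $\calA_+$.
\begin{itemize}
\item[(I0)] $F\in\calA$ is invertible if and only if $\inf_y|F(iy)|>0$.
\item[(I1)] $W(F_1F_2)=W(F_1)+W(F_2)$ for $F_1,F_2\in\inv\calA$.
\item[(I2)] $W(F^*)=-W(F)$ for $F\in\inv\calA$.
\item[(I3)] $W$ is constant along continuous paths in $\inv\calA$.
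\item[(I4)] If $F\in\calA_+\cap\inv\calA$ and $W(F)=0$, then
$F\in\inv\calA_+$.
\end{itemize}

\subsection{The plants}
The set $\mS(\calA_+)$ consists of the fractions $p=n/d$, with
$n,d\in\calA_+$ and $d\neq0$, such that $n^*n+d^*d=1$ and
$\alpha n+\beta d=1$ for some $\alpha,\beta\in\calA_+$. Put
\[
G=\begin{bmatrix}n\\d\end{bmatrix},\qquad
\tG=\begin{bmatrix}-d&n\end{bmatrix}.
\]
Then $G$ has a left inverse over $\calA_+$, $\tG G=0$, and
$|G(iy)|=|\tG(iy)|=1$. Objects attached to a plant $p_j$ carry the
subscript $j$.

\begin{definition}\label{def_nu}
The \emph{$\nu$-metric} on $\mS(\calA_+)$ is
\[
d_\nu(p_1,p_2):=\begin{cases}
\|\tG_2G_1\|_\infty&\text{if $G_1^*G_2\in\inv\calA$ and $W(G_1^*G_2)=0$},\\
1&\text{otherwise.}\end{cases}
\]
\end{definition}

By \cite[Section~2]{BalSas}, this is a metric, bounded by $1$ and
independent of the factorizations chosen.

\section{The gap-metric}\label{sec_gap}

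Let $H^2$ be the Hardy space of the right half-plane. For
$p\in\mS(\calA_+)$, the map $M:\varphi\mapsto G\varphi$ is an isometry from
$H^2$ into $H^2(\mC^2)$. Its range $\calG$ is the \emph{graph} of $p$, and
$P=MM^*$ is the orthogonal projection onto $\calG$.

\begin{definition}
The \emph{gap-metric} on $\mS(\calA_+)$ is $d_g(p_1,p_2):=\|P_1-P_2\|$.
\end{definition}

As $P_1,P_2$ are orthogonal projections, $d_g\leq1$. The key fact for us is
that the gap controls $G_1$ and $G_2$ throughout the half-plane.

\begin{lemma}\label{lower}
For $p_1,p_2\in\mS(\calA_+)$, $s\in\mC_+$ and $v\in\mC^2$,
\[
\big|\,|G_1(s)^*v|-|G_2(s)^*v|\,\big|\leq d_g(p_1,p_2)\,|v|.
\]
\end{lemma}

\begin{proof}
By continuity we may assume $\operatorname{Re}s>0$. Let $k_s\in H^2$ be the
reproducing kernel at $s$. From
$\langle G_j\varphi,k_sv\rangle=v^*G_j(s)\varphi(s)$ we get
$M_j^*(k_sv)=k_sG_j(s)^*v$, and so $\|P_j(k_sv)\|=\|k_s\|\,|G_j(s)^*v|$.
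These numbers, for $j=1,2$, differ by at most $\|P_1-P_2\|\,\|k_s\|\,|v|$.
\end{proof}

The next bound is the elementary half of \cite[Proposition~4.9]{Sas}. Here
is a direct proof.

\begin{lemma}\label{upper}
If $p_1,p_2\in\mS(\calA_+)$ and $q\in\inv\calA_+$, then
\[
d_g(p_1,p_2)\leq\|G_2-G_1q\|_\infty .
\]
\end{lemma}

\begin{proof}
Call the right side $\varepsilon$. For $0\neq\varphi\in H^2$, the nonzero
vectors $g_1=G_1q\varphi$ and $g_2=G_2\varphi$ satisfy
$\|g_2-g_1\|\leq\varepsilon\|g_2\|$. Computing the sine of the angle
between their spans in two ways gives
\[
\frac{\dist(g_1,\mC g_2)}{\|g_1\|}=\frac{\dist(g_2,\mC g_1)}{\|g_2\|}
\leq\varepsilon .
\]
Since $q$ is a unit, each $g_j$ runs through all of $\calG_j\setminus\{0\}$
as $\varphi$ varies. Hence $(I-P_1)P_2$, $(I-P_2)P_1$ and its adjoint
$P_1(I-P_2)$ have norm at most $\varepsilon$. For $u\in H^2(\mC^2)$, it
follows that
\begin{align*}
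\|(P_1-P_2)u\|^2&=\|P_1(I-P_2)u\|^2+\|(I-P_1)P_2u\|^2\\
&\leq\varepsilon^2\|(I-P_2)u\|^2+\varepsilon^2\|P_2u\|^2
=\varepsilon^2\|u\|^2.\qedhere
\end{align*}
\end{proof}

\section{Equivalence of the $\nu$-metric and the gap-metric}
\label{sec_equiv}

From now on, $d_\nu$ and $d_g$ stand for $d_\nu(p_1,p_2)$ and
$d_g(p_1,p_2)$.

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $p_1$ and a row $L=\begin{bmatrix}\alpha&\beta\end{bmatrix}$ over
$\calA_+$ with $LG_1=1$, and let $\ell:=\|L\|_\infty\geq1$. We claim that
for every $p_2\in\mS(\calA_+)$,
\begin{align}
d_g&\leq\ell\,d_\nu,\label{A}\\
d_\nu&\leq d_g\quad\text{whenever }d_g<1/\ell.\label{B}
\end{align}
As $\ell$ does not depend on $p_2$, the two metrics then have the same
sequences converging to $p_1$, which proves the theorem.

\medskip\noindent
$1^\circ$ \emph{Proof of \eqref{A}.} We may assume $\ell d_\nu<1$. Then
$d_\nu<1$, so $G_1^*G_2$ is invertible with index $0$, and
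$d_\nu=\|\tG_2G_1\|_\infty$. Let $q:=LG_2\in\calA_+$. The identity
$\alpha n_1+\beta d_1=1$ gives
\begin{equation}\label{bezout}
G_2-G_1q=\begin{bmatrix}\beta\\-\alpha\end{bmatrix}(n_2d_1-d_2n_1)
=\begin{bmatrix}\beta\\-\alpha\end{bmatrix}\tG_2G_1 ,
\end{equation}
and so $\|G_2-G_1q\|_\infty\leq\ell d_\nu<1$. Thus
$h:=G_2^*(G_2-G_1q)$ has $\|h\|_\infty<1$. By (I0), $1-th$ $(0\leq t\leq1)$
is a path in $\inv\calA$, and it joins $1$ to $G_2^*G_1q$. Therefore
$q\in\inv\calA$, and $W(q)=W(G_1^*G_2)=0$ by (I1)--(I3). Now
$q\in\inv\calA_+$ by (I4), and Lemma~\ref{upper} yields \eqref{A}.

\medskip\noindent
$2^\circ$ \emph{Proof of \eqref{B}.} Apply Lemma~\ref{lower} at $s=iy$ to
the unit vector $v=\tG_2(iy)^*$. Since $G_2(iy)^*v=0$, we get
\begin{equation}\label{axis}
\|\tG_2G_1\|_\infty\leq d_g .
\end{equation}
It remains to verify the condition in Definition~\ref{def_nu} when
$d_g<1/\ell$. From $LG_1=1$ we have $|G_1(s)|\geq1/\ell$ on $\mC_+$. So
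Lemma~\ref{lower} with $v=G_1(s)$ gives, for all $s\in\mC_+$,
\begin{equation}\label{inside}
|G_1(s)^*G_2(s)|\geq|G_1(s)|\big(|G_1(s)|-d_g\big)
\geq\frac1\ell\Big(\frac1\ell-d_g\Big)=:\kappa>0 .
\end{equation}
If $F\in\calA_+$ is the transform of $\rho$, then $F(\sigma+\cdot)$ is the
transform of $e^{-\sigma t}d\rho(t)$. By dominated convergence, it depends
continuously on $\sigma\geq0$ in the norm of $\calA$, and tends in that
norm to the constant $\rho(\{0\})$ as $\sigma\to\infty$. Consequently
\[
f_\sigma(iy):=G_1(\sigma+iy)^*G_2(\sigma+iy)
\]
extends to a continuous path $[0,\infty]\to\calA$ from $f_0=G_1^*G_2$ to a
constant $f_\infty$. By \eqref{inside}, $|f_\sigma|\geq\kappa$ for all
$\sigma\in[0,\infty]$, so the path lies in $\inv\calA$ by (I0). Hence
$W(G_1^*G_2)=W(f_\infty)=0$ by (I3), and \eqref{axis} becomes \eqref{B}.
\end{proof}

\subsection{The global inequalities}
Theorem~\ref{main} is now proved. The argument in \cite{Sas} also gives
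inequalities valid for all pairs of scalar plants, and for completeness we
recover them. For distant plants the path $f_\sigma$ may leave $\inv\calA$,
as it does in the example of \cite[Section~3]{RupSas}. We replace it by a
classical factorization argument (cf.\ \cite{GohFel}). This uses Bohr's
theorem \cite[Theorem~1, p.~167]{JesTor}: an almost periodic function which
is bounded away from zero has the form $e^{i\lambda y+g(y)}$, with
$\lambda\in\mR$ and $g$ almost periodic.

Let $\mu_{\rm opt}(p)$ be the supremum of $\|H(p,c)\|_\infty^{-1}$ over the
controllers $c$ stabilizing $p$.

\begin{proposition}[{\cite[Section~5]{Sas}}]\label{global}
For all $p_1,p_2\in\mS(\calA_+)$,
\[
\mu_{\rm opt}(p_1)\,d_g\leq d_\nu\leq d_g .
\]
\end{proposition}

\begin{proof}
If $c$ stabilizes $p_1$, then $H(p_1,c)=G_1L_c$, where
$L_c=(d_1-cn_1)^{-1}\begin{bmatrix}-c&1\end{bmatrix}$. We have $L_cG_1=1$
and $\|L_c\|_\infty=\|H(p_1,c)\|_\infty$, and $L_c=LH(p_1,c)$ has entries in
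$\calA_+$. So \eqref{A}, applied with $L_c$, gives the first inequality.

For the second, we may assume $d_g<1$. Let $f=G_1^*G_2$. On the axis,
$|f|^2=1-|\tG_2G_1|^2$. The bound \eqref{axis} holds for all pairs, so
$f\in\inv\calA$, and it suffices to show that $W(f)=:(\lambda,N)$ is zero.
Exchanging the plants if necessary, assume $\lambda\geq0$. Write $T_\psi$
for the compression to $H^2$ of multiplication by $\psi\in L^\infty(i\mR)$.
Then $T_f=M_1^*M_2$ is invertible, because
\[
I-T_f^*T_f=M_2^*(P_2-P_1)M_2\quad\text{and}\quad
I-T_fT_f^*=M_1^*(P_1-P_2)M_1
\]
have norm less than $1$.

The function $b(s)=(s-1)/(s+1)$ has index $(0,-1)$. By Bohr's theorem and
the definition of $W$, we have $f=e^{i\lambda y}b^{-N}e^g$, where $g$ is an
almost periodic function plus a continuous function vanishing at infinity.
Such a $g$ is a uniform limit of elements of $\calA$, each of which has the
form $g_-^*+g_+$ with $g_\pm\in\calA_+$. Replacing $g$ by a sufficiently
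close approximant keeps $T_f$ invertible and turns it into
\[
T_{\exp g_-}^*\,S^*\,T_{b^{-N}}\,T_{\exp g_+},\qquad S:=T_{\exp(-\lambda s)};
\]
here we used $T_{u^*\psi w}=T_u^*T_\psi T_w$ for $u,w\in H^\infty$. The first
and last factors are invertible, and hence so is $S^*T_{b^{-N}}$.

Now $T_b$ is an isometry whose range has codimension one, and $T_{b^{-N}}$
is a power of $T_b$ or of $T_b^*$. Its range thus has finite codimension.
If $\lambda>0$, this range contains a nonzero vector of the
infinite-dimensional space $\ker S^*\cong L^2(0,\lambda)$, which contradicts
injectivity. So $\lambda=0$. Then $T_{b^{-N}}$ is invertible, and $N=0$.
\end{proof}

\subsection{Several inputs and outputs}
We follow \cite[Section~2]{BalSas}. A plant in $\mS(\calA_+,r,m)$ has
factorizations $p=nd^{-1}=\tilde d^{-1}\tilde n$ by matrices over $\calA_+$
such that
\[
G=\begin{bmatrix}n\\d\end{bmatrix}\quad\text{and}\quad
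\tG=\begin{bmatrix}-\tilde d&\tilde n\end{bmatrix}
\]
are respectively left and right invertible over $\calA_+$, with $G^*G=I_m$
and $\tG\tG^*=I_r$. Since $\tG G=0$, also $GG^*+\tG^*\tG=I$. The metric
$d_\nu$ is given by Definition~\ref{def_nu}, with the invertibility and
index conditions imposed on $\det(G_1^*G_2)$. The metric $d_g$ is defined
from the graphs $GH^2(\mC^m)\subset H^2(\mC^{r+m})$.

\begin{proof}[Proof of Theorem~\ref{matrix}]
Lemmas~\ref{lower} and~\ref{upper} hold with the same proofs, for
$v\in\mC^{r+m}$ and $q\in\inv(\calA_+^{m\times m})$. Fix $L$ over $\calA_+$
with $LG_1=I_m$, and let $\ell=\|L\|_\infty$. It suffices to prove \eqref{A}
with $1+\ell$ in place of $\ell$, and \eqref{B}.

In step $1^\circ$, assume $(1+\ell)d_\nu<1$, let $q=LG_2$, and replace
\eqref{bezout} by
\[
G_2-G_1q=(I-G_1L)G_2=(I-G_1L)\tG_1^*\tG_1G_2 .
\]
As $d_\nu$ is symmetric, $\|G_2-G_1q\|_\infty\leq(1+\ell)d_\nu<1$. With $h$ as
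before, the path $\det(I-th)$ is bounded below in modulus by
$(1-\|h\|_\infty)^m$, and joins $1$ to $\det(G_2^*G_1)\det q$. So
$\det q\in\inv\calA_+$ by (I0)--(I4). By Cramer's rule $q$ is invertible
over $\calA_+$, and Lemma~\ref{upper} gives $d_g\leq(1+\ell)d_\nu$.

In step $2^\circ$, the vectors $v=\tG_2(iy)^*\eta$ with $|\eta|=1$ give
\eqref{axis}. Next let $d_g<1/\ell$, and take $v=G_1(s)\xi$ with $|\xi|=1$.
Then $|v|\geq1/\ell$ and $|G_1(s)^*v|\geq\xi^*G_1(s)^*v=|v|^2$. By
Lemma~\ref{lower},
\[
|G_2(s)^*G_1(s)\xi|\geq|v|\,(|v|-d_g)\geq\kappa\qquad(s\in\mC_+).
\]
Hence $|\det f_\sigma|\geq\kappa^m$, and $\det f_\sigma$ is a path in
$\inv\calA$ from $\det(G_1^*G_2)$ to a constant. This proves \eqref{B}.
\end{proof}

For matrix plants we have proved $d_\nu\leq d_g$ only when $d_g<1/\ell$,
which is all that the topology requires. We do not claim the matrix
analogue of Proposition~\ref{global}.

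\end{document}
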